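# Linear or Exponential: On the Choice of Improving Action in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration, as printed by Littman, Dean, and Kaelbling, switches every improvable state to *some* improving action. Their polynomial bound for a fixed discount rate assumes that it switches to the *best* one. We ask which other choices preserve the bound. We consider all deterministic rules that see only the gains available at one state, are unaffected by rescaling the costs, and have a finite memory whose configurations are mutually reachable. With the discount rate and the number of actions fixed, every such rule needs either $\Theta(N)$ or $2^{\Theta(N)}$ iterations in the worst case on $N$ states. A simple criterion, independent of the discount rate, decides which. Taking the first improving action falls on the exponential side: with $M\ge3$ actions it can need $M^{\Theta(N)}$ iterations. For every exponential rule that uses only the ranking of the gains, predicting the policy returned is PSPACE-complete at every rational discount rate.

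## 1 INTRODUCTION

A *Markov decision problem* (MDP) asks for a choice of action at each state that minimizes expected discounted cost. *Policy iteration* (Howard, 1960) evaluates a policy, finds the actions that would improve it, and adopts some of them. An implementation must decide which states to change and which improving action to give each one.

Littman, Dean, and Kaelbling (1995) drew a sharp contrast concerning the first decision. Changing only the improvable state of smallest index can take exponential time at any discount rate (Melekopoglou and Condon, 1994). Changing all improvable states takes polynomial time when the discount rate is fixed. However, Step 2c of their algorithm leaves the second decision open, since any improving action will do. Their proof compares the algorithm with value iteration, and that comparison requires the best action.

This paper determines when the second decision matters. In short, a rule is fast unless it can cycle among actions while the gains it is offered stay almost constant. We call this *dithering*. A rule that cannot dither needs only linearly many iterations. A rule that can dither needs exponentially many, however heavily costs are discounted and even if every policy mixes almost completely in one step. The polynomial bound is therefore correct for the algorithm its authors analyzed, but false for the procedure they printed.

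## 2 POLICY ITERATION AND CHOICE RULES

An MDP has $N$ states, actions $1,\dots,M$ at each state with $M\ge2$, transition probabilities $p_{ij}^k$, costs $c_i^k$, and a discount rate $0<\gamma<1$. The data are real numbers unless we say otherwise. When they are rational, $B$ bounds the number of bits in each entry. All norms are maximum norms, $\mathbf e_k$ is the $k$th unit vector, and $\mathbf 1$ is the all-ones vector.

Let $v$ be the total-cost function of a policy $\pi$. The *Q-vector* and *gain vector* at state $i$ are given by

$$Q_i(k)=c_i^k+\gamma\sum_j p_{ij}^k v_j,\qquad g_i(k)=\max\{0,\;Q_i(\pi(i))-Q_i(k)\}.$$

An action is *improving* if its gain is positive. Adopting improving actions at any nonempty set of states raises no total cost and lowers at least one. A policy with no improving action is optimal (Puterman, 1994).

A *choice rule* $\rho$ has a finite set of $K$ *modes*, and each mode $q$ specifies an action $\alpha(q)$. Given $q$ and a nonzero vector $g\ge0$ with $g(\alpha(q))=0$, the rule returns a mode $\rho(q,g)$ whose action has positive gain. We set $\rho(q,0)=q$. Two conditions are part of the definition.

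* *Scale invariance:* $\rho(q,\theta g)=\rho(q,g)$ for all $\theta>0$.
* *Recurrence:* every mode can be reached from every other by some sequence of gain vectors.

No continuity or computability is assumed. Any action can be forced by making it the only improving one, so $K\ge M$. For the same reason a *memoryless* rule, whose modes are just the actions, is always recurrent. A rule is *ordinal* if it depends on $g$ only through the ordering of its entries, ties included.

Policy iteration with rule $\rho$ runs as follows.

1. Give each state $i$ an initial mode $q_i$.
2. Evaluate the policy $\pi(i)=\alpha(q_i)$ and compute all gain vectors.
3. If they are all zero, return $\pi$. Otherwise replace every $q_i$ by $\rho(q_i,g_i)$ and go to Step 2.

An *iteration* is one execution of Step 2, and iterations are numbered $t=0,1,\dots$. Let $I_{\rho,\gamma}(N)$ be the largest number of iterations over all MDPs with at most $N$ states and all initial modes. No policy is repeated, so $I_{\rho,\gamma}(N)\le M^N$.

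A *loop* of $\rho$ consists of modes $q_0,\dots,q_{r-1},q_r=q_0$ and gain vectors $g^0,\dots,g^{r-1}$ of norm 1 such that $\rho(q_j,g^j)=q_{j+1}$. Its *width* is $\max_{j,l}\|g^j-g^l\|$. Define

$$\delta(\rho)=\inf\{\text{width of a loop of }\rho\}.$$

The rule *dithers* if $\delta(\rho)=0$. This is a property of the rule alone and involves no MDP.

## 3 GENERAL COMPLEXITY RESULTS

**Theorem 1.** *Fix $M\ge2$, a choice rule $\rho$, and $0<\gamma<1$.*

*(a) If $\delta=\delta(\rho)>0$, then $I_{\rho,\gamma}(N)=\Theta(N)$. The upper bound is*

$$O\!\left(\frac{KM^2N}{\delta\,(1-\gamma)^2}\log\frac{2}{1-\gamma}\right).$$

*(b) If $\delta(\rho)=0$, then $I_{\rho,\gamma}(N)=2^{\Theta(N)}$. For any fixed $0<\eta<1$, the lower bound holds on MDPs whose transition probabilities are all within a factor $1\pm\eta$ of uniform.*

The criterion is easy to apply. An action has gain zero while it is in use, so a rule that always takes at least a fraction $\theta$ of the largest gain has $\delta\ge\theta$. This covers the greedy rule and every rule for $M=2$.

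Large gains are not necessary. The *cyclic* rule, in the spirit of Cunningham (1979), takes the next improving action after the current one in circular order. During a loop it uses or skips every action, so every entry vanishes at some step and $\delta=1$. The *least recently used* rule also has $\delta=1$. An action that was improving throughout a loop would never be used in it, and so would take precedence over those that are.

In contrast, the *first-improving* rule, which takes the improving action of smallest index, dithers when $M\ge3$. It has the loop

$$1\xrightarrow{\;(0,\,\epsilon,\,1,\,0,\dots)\;}2\xrightarrow{\;(\epsilon,\,0,\,1,\,0,\dots)\;}1 .$$

Up to relabeling, the same loop shows that the last-improving, smallest-gain, and most recently used rules dither. For the first-improving rule we also determine how the base of the exponential grows with $M$.

**Theorem 2.** *For all $M\ge3$, $n\ge1$, and $0<\gamma<1$, there is an MDP with $N=2n+1$ states on which the first-improving rule takes $2\lceil M/2\rceil^{n}-1$ iterations from some initial policy. For fixed rational $\gamma$, the data can be rational with $B=O(N\log(NM))$.*

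Dithering also makes the algorithm hard to predict.

**Theorem 3.** *Fix an ordinal choice rule that dithers and a rational $0<\gamma<1$. Given a rational MDP, initial modes, a state, and an action, it is PSPACE-complete to decide whether the returned policy uses that action at that state.*

Earlier work concentrates on the greedy rule. At a fixed discount rate it is strongly polynomial (Ye, 2011; Hansen, Miltersen, and Zwick, 2013), and Scherrer (2016) bounds its iterations by $O(\frac{MN}{1-\gamma}\log\frac1{1-\gamma})$. The last step of our proof of Theorem 1(a) is the action-elimination argument of these papers. Exponential lower bounds for the greedy rule are due to Fearnley (2010) for undiscounted problems, Hollanders, Delvenne, and Jungers (2012) for discounted ones, and Zhong and Ye (2026) for deterministic ones with two actions. The discounted examples necessarily have $\gamma\to1$ as $N$ grows.

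The closest study is that of Ashutosh et al. (2020), who treat state selection and action selection separately. For the algorithm of Theorem 2 they prove a lower bound of $\Omega(MN)$. They obtain $\Omega(M^{N/2})$ for a specially designed variant that switches one state at a time. Our counter in Section 4.3, like theirs, has two states per digit. Disser, Loho, Maat, and Mosis (2025) prove lower bounds for whole classes of ranking-based pivot rules. We know of no earlier classification of action choices, and of no superpolynomial bound at a fixed discount rate for a rule that switches every improvable state.

Two further ideas are borrowed. Postponing an important switch by offering a stream of lesser ones is the purpose of the deceleration lanes of Friedmann (2009) and Fearnley (2010). A clock that drives two alternating copies of a circuit is the architecture of the PSPACE-completeness proof of Fearnley and Savani (2015) for Dantzig's rule.

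## 4 CONSTRUCTIONS AND ANALYSIS

We first prove the upper bound. We then give a general method for building MDPs and apply it twice.

### 4.1 RULES THAT DO NOT DITHER

Suppose $\delta>0$. Let $v^t$ be the total-cost function at iteration $t$, continued as the optimal function $v^*$ after termination. Fix an iteration $t_0$ with $E=\|v^{t_0}-v^*\|>0$, and put $\Delta=(1-\gamma)E/2$.

1. *Bound the total movement of the gains at one state.*

   Fix a state $i$, write $g^t$ for its gain vector, and let $\Phi_t=v^t_i+\sum_kQ^t_i(k)$. Each term is nonincreasing in $t$ and falls by at most $E$ after $t_0$. Thus $\Phi$ falls by at most $(M+1)E$ in all, and $\|g^t-g^{t'}\|\le\Phi_t-\Phi_{t'}$ for $t\le t'$.

2. *Show that large gains cannot persist.*

   Suppose $\|g^t\|\ge\Delta$ for $K$ consecutive iterations. Among the $K+1$ modes before, between, and after them, one repeats. The normalized gain vectors between the repetitions form a loop, so two of them differ by at least $\delta$. Since

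   $$\left\|\frac{g}{\|g\|}-\frac{g'}{\|g'\|}\right\|\le\frac{2\|g-g'\|}{\|g\|},$$

   $\Phi$ falls by at least $\delta\Delta/2$ during these iterations. By Step 1, there is therefore an iteration $t$ with $t_0\le t<t_0+H$ and $\|g^t\|<\Delta$, where

   $$H=K\left(\left\lfloor\frac{4(M+1)}{\delta(1-\gamma)}\right\rfloor+1\right).$$

3. *Deduce a contraction.*

   Let $k^*$ be optimal at $i$. At that iteration, $v_i^t<Q_i^t(k^*)+\Delta\le v_i^*+\gamma E+\Delta$. Total costs never rise and $i$ was arbitrary, so $\|v^{t_0+H}-v^*\|\le\frac{1+\gamma}{2}E$.

4. *Eliminate an action.*

   Call $Q_i^*(k)-v_i^*\ge0$ the *gap* of action $k$ at $i$. For any policy, $v-v^*$ is the expected discounted sum of the gaps of the actions it takes. Hence the policy at $t_0$ uses an action with gap at least $(1-\gamma)E$, and every policy using that action has error at least $(1-\gamma)E$.

   Let $J=\lfloor\frac2{1-\gamma}\ln\frac1{1-\gamma}\rfloor+1$. By Step 3, the error is below $(1-\gamma)E$ from iteration $t_0+HJ$ on, so the action is never used again.

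At most $N(M-1)$ actions have positive gap. There are therefore at most $N(M-1)HJ+1$ iterations, which is the upper bound in Theorem 1(a).

### 4.2 BUILDING MDPs FROM AFFINE SCHEMES

It is convenient to prescribe Q-vectors directly, with coefficients of either sign. A *scheme* on the ordered states $1,\dots,n$ is a family of affine maps $W_\sigma:\mathbb R^n\to\mathbb R^M$,

$$W_\sigma(y)(k)=a_\sigma^k+\sum_\tau b_{\sigma\tau}^k\,y_\tau .$$

It is *$(\Gamma,\epsilon)$-graded*, for $\Gamma\ge1$, if $|b^k_{\sigma\tau}|\le\Gamma$ for $\tau<\sigma$ and $|b^k_{\sigma\tau}|\le\Gamma\epsilon$ for $\tau\ge\sigma$. Thus a state may depend strongly on earlier states but only faintly on the others.

**Lemma 4.** *Let $N=n+1$, $0<\eta<1$, and $\lambda=\eta\gamma/(\Gamma N^2)$. Take a $(\Gamma,\epsilon)$-graded scheme with $\epsilon\le\lambda^N$. For every policy $\pi$, the equations*

$$y_\sigma=W_\sigma(y)(\pi(\sigma)),\qquad \sigma=1,\dots,n,\tag{1}$$

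*have a unique solution $y$. There is an MDP on states $0,\dots,n$ with discount rate $\gamma$, and with all transition probabilities in $[(1-\eta)/N,(1+\eta)/N]$, such that under every policy state $0$ has no improving action and*

$$Q_\sigma=v_0\mathbf 1+\lambda^\sigma W_\sigma(y),\qquad \sigma=1,\dots,n.$$

*Proof.* Put $\beta^k_{\sigma\tau}=\lambda^{\sigma-\tau}b^k_{\sigma\tau}$. The grading gives $|\beta^k_{\sigma\tau}|\le\Gamma\lambda=\eta\gamma/N^2$. In the variables $\lambda^\sigma y_\sigma$, system (1) is therefore a contraction, so its solution is unique.

At state $0$, let every action cost nothing and move to a uniformly random state. For $\sigma,\tau\ge1$, set

$$c_\sigma^k=\lambda^\sigma a_\sigma^k,\qquad p_{\sigma\tau}^k=\frac1N+\frac{\beta_{\sigma\tau}^k}{\gamma},\qquad p_{\sigma0}^k=\frac1N-\sum_{\tau\ge1}\frac{\beta_{\sigma\tau}^k}{\gamma}.$$

These probabilities sum to 1 and lie in the stated range. Under any policy, $v_0=\frac\gamma N\sum_jv_j$, and so

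$$Q_\sigma(k)=v_0+\lambda^\sigma a_\sigma^k+\sum_{\tau\ge1}\beta^k_{\sigma\tau}(v_\tau-v_0).$$

With $y_\tau=\lambda^{-\tau}(v_\tau-v_0)$, this equals $v_0+\lambda^\sigma W_\sigma(y)(k)$. Taking $k=\pi(\sigma)$ shows that $y$ solves (1). ∎

By scale invariance, a choice rule behaves on this MDP exactly as if its Q-vectors were the $W_\sigma(y)$. From now on we work with schemes and call $y_\sigma$ the *value* of $\sigma$.

As a first example, take $W_\sigma=y_{\sigma-1}\mathbf e_2$ with $y_0=-1$, and start every state at action 1. At iteration $t<n$, the only improving action anywhere is action 2 at state $t+1$. Every rule thus needs $N$ iterations, which completes the proof of Theorem 1(a).

### 4.3 THE FIRST-IMPROVING RULE

We prove Theorem 2 by building a counter in base $m+1$, where $m=\lceil M/2\rceil-1$. Digit $i$ has two states, $A_i$ and $A_i'$, and the states are ordered $A_n,A_n',\dots,A_1,A_1'$. For $0\le a<m$, the *partner* actions $2a+1$ and $2a+2$ both stand for the digit $a$. Action $2m+1$ stands for $m$. If $M$ is even, the remaining action has $W=1$ and will never be improving.

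Define the affine functions

$$G_n=1,\qquad G_{i-1}=G_i+y_{A_i}-y_{A_i'},$$

$$S_i=\sum_{j<i}(m+y_{A_j'})-\tfrac12-nm(1-G_0),\qquad S_i'=G_{i-1}-G_0-\tfrac12 .$$

At both states of digit $i$, let

$$W(2a+1)=-aG_i-(m-a)(1-G_i),\qquad 0\le a\le m.$$

Large digits are thus preferred when $G_i=1$, and small ones when $G_i=0$. For $a<m$, let

$$W(2a+2)-W(2a+1)=\begin{cases}\epsilon S_i'&\text{at }A_i',\\ \epsilon S_i&\text{at }A_i\text{ if }a\ge1,\\ -\epsilon S_i&\text{at }A_i\text{ if }a=0.\end{cases}$$

Since $G_i$ involves only earlier states, the scheme is $(2NM,\epsilon)$-graded.

We compute with the *nominal* values $y^0$, which solve (1) for $\epsilon=0$. On the run described below, each $G_i$ is nominally 0 or 1. Actions for different digits therefore differ nominally by at least 1, and partners are compared by the sign of $S_i$ or $S_i'$, whose nominal magnitude is at least $1/2$.

These comparisons survive a small positive $\epsilon$. Indeed, $y-y^0=T(y-y^0)+\epsilon s(y)$, where $T$ is strictly lower triangular with entries of magnitude at most $m$, and each entry of $s$ is $0$, $\pm S_i$, or $S_i'$. It follows that $\|y-y^0\|\le\epsilon(NM)^{O(N)}(1+\|y-y^0\|)$. Take $\epsilon=(NM)^{-CN}$ for a large enough integer $C$ depending on $\gamma$ and $\eta$. Then every comparison has its nominal outcome, Lemma 4 applies, and $B=O(N\log(NM))$.

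For a number $x$ with digits $a_n\dots a_1$, define the policy $\pi_x$ as follows. If $a_i=m$, both states of digit $i$ use action $2m+1$. Otherwise $A_i'$ uses $2a_i+1$, while $A_i$ uses $1$ if $a_i=0$ and $2a_i+2$ if $a_i\ge1$.

Suppose some digit is below $m$, and let $\ell$ be the lowest such position. We show that two iterations lead from $\pi_x$ to $\pi_{x+1}$. When $G_i=1$, a state whose digit is below $m$ moves to its partner if the partner is improving, and otherwise to the first action of the next digit. A state whose digit is $m$ stays put.

1. *First iteration.* Both states of digit $i$ have value $-a_i$, and every $G_i$ equals 1. Hence $S_i'<0$ for all $i$, and $S_i>0$ exactly when $i>\ell$. So $A_\ell$ advances to action $2a_\ell+3$, and every other state with a digit below $m$ moves to its partner.

2. *Second iteration.* Now $G_i=1$ for $i\ge\ell$, and $G_{\ell-1}=0$. The states below position $\ell$ use action $2m+1$, which has value 0 when $G_i=0$. Hence $G_i=0$ for all $i<\ell$, and all these states switch to action 1.

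   Because $G_0=0$, every $S_i$ is negative. Each $A_i$ with $i\ge\ell$ and current digit below $m$ therefore moves to its partner. For $i>\ell$ we have $S_i'>0$, so $A_i'$ returns to its partner if its digit is below $m$. Finally $S_\ell'<0$, so $A_\ell'$ advances to action $2a_\ell+3$.

The result is $\pi_{x+1}$. When all digits equal $m$, no action is improving. Starting from $\pi_0$, there are thus $2(m+1)^n-1$ iterations, which proves Theorem 2.

### 4.4 ARBITRARY DITHERING RULES

A general rule may dither only on special gain vectors, and an arbitrarily small error could change its decisions. The perturbation argument above is then unavailable, so we build a scheme that presents the required vectors exactly. Suppose $\delta(\rho)=0$.

**1. Extract three behaviors from the rule: dithering, leaving, and returning.**

Every loop contains one of length at most $K$. By compactness, there is a sequence of loops with the same modes $q_0,\dots,q_{r-1}$ whose gain vectors all converge to one vector $\bar g$ of norm 1. Traversing each loop twice if necessary, we take $r$ to be even. Put $w=-\bar g$, so that $w(\alpha(q_0))=0$ and $\min_k w(k)=-1$. Let $R\ge\max\{K,4\}$ be a multiple of $r$.

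*Leaving.* Start in mode $q_0'=q_0$ and present the Q-vector $w$ repeatedly. Let $q_1',q_2',\dots$ be the resulting modes and $f_l=w(\alpha(q_l'))$. Then $f_0=0$, and the $f_l$ decrease strictly until they reach $-1$, within $M-1$ steps. After that the mode stays fixed. Call this final mode $\hat q$ and its action $u$. In particular, $f_l<0$ for $l\ge1$, and $q_l'=\hat q$ for $l\ge R$.

*Dithering.* Given $\epsilon>0$, choose a loop far enough along the sequence and put $d^j=-g^j/g^j(u)$. Then

$$\|d^j-w\|\le\epsilon,\qquad d^j(u)=-1,\qquad d^j(\alpha(q_j))=0,\tag{2}$$

and the Q-vector $d^j$ takes $q_j$ to $q_{j+1}$.

*Returning.* By recurrence, there are gain vectors $h^1,\dots,h^{R-1}$ of norm at most 1, padded with zero vectors, that lead from $\hat q$ to $q_0$. The Q-vectors $-\epsilon h^l$ have the same effect, and each vanishes at the action then in use.

Of these objects, only the $d^j$ depend on $\epsilon$.

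**2. Lay out an exponentially long schedule.**

There are levels $1,\dots,n$. A *pass* of level $i$ runs through stages $0,\dots,3R$. For $i\ge2$, stages $R$ and $2R$ each last for one whole pass of level $i-1$. All other stages, including every stage of level 1, are *short*, lasting one iteration. The schedule is a single pass of level $n$, and a level is *idle* outside its passes.

The length $T_i$ of a pass satisfies $T_1=3R+1$ and $T_i=2T_{i-1}+3R-1$. Thus $T_n\ge2^n$ and $T_i\equiv1\pmod r$. It follows that stage $m$ of any pass begins at a time congruent to $m$ modulo $r$, and that every stage has length congruent to 1. At each time exactly one level, the lowest one that is not idle, is in a short stage.

Let $x_{i,m}$ be 1 when level $i$ is in stage $m$, and 0 otherwise.

**3. Prescribe values from which the schedule can be read linearly.**

Level $i$ has states $(i,s)$ for $1\le s\le3R$. The *target value* $y_{i,s}$ is 0 when the level is idle or in a stage $m<s$. In a stage $m\ge s$, it is

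$$y_{i,s}=\begin{cases}-1&\text{if }s\le R,\\ f_{m-R}&\text{if }R<s\le2R,\\ f_{m-2R}&\text{if }2R<s\le3R.\end{cases}$$

So $(y_{i,1},\dots,y_{i,3R})$ is obtained from $(x_{i,1},\dots,x_{i,3R})$ by a fixed triangular matrix with nonzero diagonal. Inverting this matrix expresses each $x_{i,m}$ with $m\ge1$ as a linear function of the values at level $i$. We also define

$$y_{n,0}=-1,\qquad y_{i,0}=-x_{i+1,R}-x_{i+1,2R}\quad(i<n),\qquad x_{i,0}=-y_{i,0}-\sum_{m\ge1}x_{i,m}.$$

Thus $y_{i,0}$ is $-1$ during the passes of level $i$ and 0 otherwise.

From here on, $x_{i,m}$ and $y_{i,0}$ denote these affine functions of the values. Their coefficients do not depend on $n$ or $\epsilon$, and at the target values they have the meanings just described. Note that for $\kappa\in\{R,2R\}$, the target $y_{i,\kappa}$ is $-1$ from stage $\kappa$ to the end of the pass and 0 otherwise.

**4. Define the scheme.**

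Let $z_n=0$, and let $z_i=x_{i+1,R+1}+x_{i+1,2R+1}$ for $i<n$. This marks the first iteration after each pass of level $i$. Let

$$D_i=\sum_{(j,m)}x_{j,m}\,(d^{\,m\bmod r}-w),$$

where the sum is over all short stages $m$ of all levels $j<i$, except stage $3R$ of level $i-1$. At the target values for time $t$, we have $D_i=d^{\,t\bmod r}-w$ if level $i$ is in stage $R$ or $2R$ and this is not the stage's last iteration. Otherwise $D_i=0$. By (2), $\|D_i\|\le\epsilon$ and $D_i(u)=0$ in either case.

States with $s\notin\{R+1,2R+1\}$ are *relays*. They start in any mode with action 1 and have

$$W_{i,s}=y_{i,s-1}\,\mathbf e_2-\epsilon z_i\,\mathbf e_1 .$$

The two *waiting* states $(i,\kappa+1)$, for $\kappa\in\{R,2R\}$, start in mode $\hat q$ and have

$$W_{i,\kappa+1}=-y_{i,\kappa}\,w+D_i+\epsilon\,x_{i,3R-\kappa}\,(\mathbf 1-\mathbf e_u)-\epsilon\sum_{l=1}^{R-1}x_{i,\kappa-R+l}\,h^l .$$

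Order the states by decreasing level, and within a level by increasing $s$. In both formulas the first term involves only earlier states, and all other coefficients are $O(\epsilon)$. Each value occurs in at most $2(3R+1)$ of the functions $x_{j,m}$. The scheme is therefore $(\Gamma,\epsilon)$-graded for a constant $\Gamma$ that depends only on the rule. Choose $\epsilon=\lambda^N$ as in Lemma 4.

**5. Verify that the algorithm follows the schedule.**

Present each state with the vectors $W$ evaluated at the target values for $t=0,1,\dots$. We check that the entry of its current action always equals its own target value. The targets then solve (1) at every time. By uniqueness and induction on $t$, they are the true values.

Consider a relay. While its level is idle with $z_i=0$, or is in a stage before $s-1$, it sees $W=0$ and keeps action 1. Stage $s-1$ is short, and there $y_{i,s-1}<0$. The relay has value 0 and its only improving action is 2, which it takes. For the rest of the pass it keeps action 2 and has value $y_{i,s-1}$, which equals its target. In the iteration after the pass, $W=-\epsilon\mathbf e_1$. Its value is 0, and it returns to action 1.

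The table covers every case for a waiting state $(i,\kappa+1)$.

| Situation of level $i$ | $W$ | Mode | Value |
|---|---|---|---|
| idle; stage 0; or a stage below $R$ with $\kappa=2R$ | $0$ | stays $\hat q$ | $0$ |
| stage $R$ with $\kappa=2R$ | $D_i+\epsilon(\mathbf 1-\mathbf e_u)$ | stays $\hat q$ | $0$ |
| stages $\kappa-R+l$ for $1\le l<R$ | $-\epsilon h^l$ | goes from $\hat q$ to $q_0$ | $0$ |
| stage $\kappa$, before its last iteration | $d^{\,t\bmod r}$ | follows the loop | $0$ |
| last iteration of stage $\kappa$ | $w$ | $q_0\to q_1'$ | $0$ |
| stage $\kappa+l$ with $l\ge1$, other than stage $2R$ | $w$ | $q_l'\to q_{l+1}'$ | $f_l$ |
| stage $2R$ with $\kappa=R$ | $w+D_i+\epsilon(\mathbf 1-\mathbf e_u)$ | stays $\hat q$ | $-1$ |

In the second and last rows, $u$ minimizes $W$, because $D_i(u)=0$ and $\|D_i\|\le\epsilon$. The fourth row starts at a time divisible by $r$ and lasts for a multiple of $r$ iterations, so it begins and ends in mode $q_0$. At the end of a pass, both waiting states are back in mode $\hat q$. Every entry in the last column is the target value.

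The target values determine the stages, and so they change at every step of the schedule. The algorithm therefore cannot stop before time $T_n-1$. At that time level $n$ is in stage $3R$, the other levels see $W=0$, and no action is improving.

We have obtained $T_n\ge2^n$ iterations with $N=3Rn+1$ states. Together with the bound $M^N$, this proves Theorem 1(b).

## 5 ORDINAL RULES

For ordinal rules the criterion reduces to a finite test, and the construction becomes explicit. Say that a loop *starves* a nonempty proper set $U$ of actions if, at each of its steps, every action in $U$ has larger gain than every action outside $U$. Such a loop never uses an action in $U$.

**Proposition 5.** *An ordinal rule dithers if and only if one of its loops starves some set. Otherwise $\delta\ge1/(2M)$.*

*Proof.* Suppose a loop has width below $1/(2M)$. The entries of $g^0$ include 0 and 1, so two consecutive sorted entries differ by more than $1/M$. The actions above this gap stay above the others throughout the loop, and are starved.

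Conversely, suppose a loop starves $U$. Replace each entry $g^j(k)$ by $\mathbf 1_U(k)+\epsilon\,n_j(k)/M$, where $n_j(k)$ counts the distinct entries of $g^j$ below $g^j(k)$. This preserves both the ordering and the zeros. After normalization, the loop has width $O(\epsilon)$. ∎

For an ordinal rule that dithers, we can thus take $w=-\mathbf 1_U$ in Section 4.4, with rational $d^j$ and $h^l$. If $\gamma$ is rational, the MDP can be written down in polynomial time with $B=O(N\log N)$. We use it as a clock to prove Theorem 3. Membership in PSPACE follows by running the algorithm, since each policy evaluation needs only polynomial space.

**1. Choose a hard problem.**

A *NOR network* is a map $F$ on bit vectors in which each output bit $j$ is the NOR of two input bits $j'$ and $j''$, possibly equal. Suppose we are given $F$, a vector $\xi$, and $n\ge2$ in unary, with the promise that the first bit of $F^t(\xi)$ is constant for $t\ge2^n$. Finding that constant is PSPACE-hard.

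To see this, express one step of a polynomial-space machine as a layered circuit, with halting configurations as fixed points. Carrying each bit together with its complement removes negations, and AND and OR each take two NOR layers. Identify the output layer with the input layer, and initialize the layers by evaluating the circuit on the starting configuration. The network then simulates the machine, and its acceptance bit is constant after exponentially many steps.

**2. Read signals from the clock.**

Take the clock with $n$ levels, and let $t^*$ be the time at which level $n$ enters stage $2R+1$. Then $t^*\ge2^n$, $t^*$ is odd, and the clock stops at time $t^*+R-1\ge t^*+3$.

Each time from $t^*$ on has its own short stage. Each earlier time has the parity of its short stage, because $r$ is even. Any signal that depends only on the parity of $t$ before $t^*$ is therefore a linear combination of the $x_{j,m}$. We use the following three signals.

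* For $b\in\{0,1\}$ and $t\le t^*$, let $\phi_b=1$ if $t\equiv b\pmod2$, and $\phi_b=0$ otherwise. For $t>t^*$, let $\phi_b=-1$.
* Let $\psi=1$ before $t^*$, $\psi=\epsilon/2$ at $t^*$, $\psi=-1$ at $t^*+1$, and $\psi=0$ afterward.

**3. Add two banks of registers.**

All new states come after the clock in the order, and the clock does not depend on them. Each has $W(1)=0$ and $W(k)=3$ for $k\ge3$. Actions 1 and 2 stand for the bits 0 and 1. Register $j$ of bank $b$ has

$$W(2)=-\phi_b-\epsilon\left(y_{1-b,j'}+y_{1-b,j''}+\tfrac12\right).$$

Bank 0 starts at $\xi$, and all other new states start at action 1.

We take $\epsilon\le1/10$. While the registers use actions 1 and 2, their largest absolute value $Y$ satisfies $Y\le1+\epsilon(2Y+\frac12)$, so $Y<2$. Actions $k\ge3$ are therefore never improving, and the $\epsilon$-term has magnitude below $1/2$.

At a time $t\le t^*$, a register in bank $t\bmod2$ has value 0 if it holds bit 0, and value below $-1/2$ if it holds bit 1. In the other bank, $W(2)$ is thus negative when both inputs are 0 and positive otherwise. By induction, bank $t\bmod 2$ holds $F^t(\xi)$ at each time $t\le t^*$. At time $t^*+1$ every register has $W(2)>0$, so all register values are 0 from time $t^*+2$ on.

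**4. Record the answer in a tie.**

Let $y_{\rm acc}$ be the value of the first register of bank 1. Add a state $X$ with $W(2)=\psi+\epsilon y_{\rm acc}$, followed by a state $Z$ with $W(2)=y_X$. Their values are below 3, so they too use only actions 1 and 2.

State $X$ holds action 1 through time $t^*$. It holds action 2 at time $t^*+1$ exactly when the first bit of $F^{t^*}(\xi)$ is 1, and in that case $y_X<0$ at that time. From time $t^*+2$ on, its first two actions both have $W=0$. Hence $y_X=0$ at every time, except that it is negative at $t^*+1$ if the answer is 1.

State $Z$ therefore switches to action 2 exactly when the answer is 1. It never switches back, since its first two actions are tied from then on.

The enlarged scheme is $(\Gamma,\epsilon)$-graded for a constant $\Gamma$, so Lemma 4 turns it into a rational MDP in polynomial time. The returned policy uses action 2 at $Z$ exactly when the answer is 1. This proves Theorem 3.

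## 6 SUMMARY AND CONCLUSIONS

Switching every improvable state does not by itself make policy iteration efficient at a fixed discount rate. Among deterministic, scale-invariant, recurrent finite-memory rules that see only local gains, the worst case is linear in the number of states if the rule cannot dither, and exponential if it can. Neither heavier discounting nor rapid mixing moves a rule from one class to the other.

Small differences between implementations can be decisive. With three or more actions, scanning from the first action until an improvement appears is exponential, while starting the same scan after the current action is linear. Preferring the most recently used improving action is exponential, while preferring the least recently used one is linear.

Several questions remain. Our classification does not cover randomized rules, or rules that consult how bad the non-improving actions are. Our counterexamples also have dense stochastic transitions. We do not know whether the first-improving rule can take exponential time on deterministic MDPs at a fixed discount rate.
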